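# A Trichotomy for Learning Context-free Elementary Formal Systems of Restricted Shape

Claude

*Autonomous unpublished manuscript*

**Abstract** Hereditary elementary formal systems (EFSs) of bounded size, and their finite unions, are known to be polynomial-time PAC-learnable. We determine how far this result extends for context-free EFSs, with empty substitutions allowed. The *skeleton* of an EFS is obtained by erasing its constant words. We prove that every minor-closed family of skeletons has exactly one of three types, distinguished by explicit obstructions. In the first type, each target is a union of polynomially many bounded systems and is learnable in polynomial time. In the second, distribution-free learning from statistical queries has complexity $N^{\Theta(\log N)}$, where $N$ is the target size plus the example length. In the third, learning is at least as hard as learning Boolean formulas, and statistical queries require $2^{N^{\Omega(1)}}$. These bounds are unconditional and allow arbitrary hypotheses. If Regev's cryptosystem in dimension $\kappa$ resists attacks in time $2^{\kappa^{1/2+\gamma}}$ for some $\gamma>0$, only the first type is polynomial-time PAC-learnable.

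**Keywords:** Elementary Formal System, PAC-learning, Statistical Query, Context-free Grammar, Excluded Minor.

## §1 Introduction

An elementary formal system [20] is a logic program over words. Its arguments are patterns, that is, words made of constants and variables. For example, the EFS

$$\Gamma=\{\,p(0x1y)\leftarrow p(x),\quad p(01)\,\}$$

can be read as the grammar $P\to 0P1{*}\mid 01$, where $*$ stands for an arbitrary word. Erasing the constants leaves $P\to P{*}\mid\varepsilon$. We call this the *skeleton* of $\Gamma$.

Miyano, Shinohara and Shinohara [16] used EFSs to look for language classes that are polynomial-time PAC-learnable [22] and as general as possible. They proved learnability of H-EFS$(m,k,t,r)$, the languages of hereditary EFSs with a bounded number of clauses, variable occurrences per head, atoms per body, and arguments per predicate. They proved the same for finite unions of these languages. They also showed that regular patterns are not properly learnable unless **RP** = **NP**. All these classes restrict the shape of the program and leave its constant words free. We ask which restrictions of this kind lead to learnable classes.

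Earlier work answers this for particular restrictions. Abe [2] obtained positive results by bounding the locality of grammars. Automata are hard to learn under cryptographic assumptions [14, 17], as are regular expressions [6] and several classes of recursive logic programs [10]. Sakamoto, Hirata and Arimura [19] reduced the prediction of DNF formulas to that of regular patterns. Angluin et al. [4] proved cryptographic hardness for shuffle ideals. Complete classifications are known for Boolean formulas with restricted connectives [9, 12]. We know of none for grammars.

We give one for context-free EFSs. It applies to every family of skeletons that is *minor-closed*: closed under deleting a clause, deleting a variable together with its atom, and contracting a predicate that merely calls another. Three kinds of obstruction, called *rows*, *selectors* and *towers*, decide the outcome.

| Type | Obstructions present | Statistical query complexity | PAC-learning |
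|---|---|---|---|
| I | none beyond a fixed size | $N^{O(1)}$ | polynomial time |
| II | only towers are unbounded | $N^{\Theta(\log N)}$ | quasi-polynomial time; at least as hard as a junta problem |
| III | rows or selectors are unbounded | $2^{N^{\Omega(1)}}$ | at least as hard as Boolean formulas |

In type I, every target is a union of polynomially many bounded systems. So within this setting the finite union theorem of [16] accounts for every class that is polynomial-time learnable from statistical queries. Under the assumption on Regev's cryptosystem stated above, it accounts for every polynomial-time PAC-learnable class.

The number of clauses used in a proof does not determine the type. Type I allows proofs with arbitrarily many different clauses. On the other hand, the two-clause systems

$$p(u_0x_1u_1\cdots x_du_d)\leftarrow p(x_1),\dots,p(x_d),\qquad p(\varepsilon)$$

are already as hard as Boolean formulas when $d$ is unbounded. Type II arises when a predicate calls the next one twice, so that a short program repeats its constants exponentially often.

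Section 3 proves that the obstructions are hard. Section 4 describes the skeletons that avoid rows and selectors, and Section 5 derives the algorithms and the trichotomy. Section 6 treats general hereditary EFSs when only their predicate dependencies are restricted.

## §2 Preliminaries

### 2.1 Context-free EFSs and Skeletons

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. We allow the empty word $\varepsilon$ as a pattern and as the value of a variable. A clause is *hereditary* if every pattern in its body is a subword of a pattern in its head. All predicates have arity at least one.

A clause is *context-free* if its head is $p(u_0x_1u_1\cdots x_ju_j)$, with constant words $u_i$ and distinct variables $x_i$, and its body consists of at most one atom $q(x_i)$ for each variable. Such clauses correspond to the regular EFSs of [5] and are hereditary. We write the clause as a rule $A\to u_0B_1u_1\cdots B_ju_j$. Here $B_i$ is the predicate applied to $x_i$, or the symbol $*$, denoting $\Sigma^*$, if there is none.

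**Definition 2.1** A *skeleton* is a finite multiset of rules $A\to B_1\cdots B_j$ with $j\ge0$, where each $B_i$ is a predicate or $*$. The rule has $j$ *positions* and $j+1$ *slots* around them, and is *empty* if $j=0$. The size $|G|$ of a skeleton $G$ is its number of rules and positions. An *instance* fills every slot with a word. For a family $\mathcal F$ of skeletons, $\mathcal C(\mathcal F)$ consists of the languages defined by any predicate in any instance of a member of $\mathcal F$. The size of an instance is $|G|$ plus the total length of its words.

The notion is close in spirit to the grammar forms of Cremers and Ginsburg [11].

**Definition 2.2** A *minor* of a skeleton is obtained by repeating the following operations.

- (M1) Delete a rule.
- (M2) Delete a position from a rule.
- (M3) If the only rule of $A$ is $A\to B$, with $B\ne A$ a single symbol, delete it and write $B$ for $A$ everywhere.

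A *derivation tree* has nodes labelled by rules, with one child for each position carrying a predicate. A skeleton is *productive* if every predicate is at the root of some finite derivation tree. Deleting the rules that mention unproductive predicates changes no language.

A *route* moves from the head of a rule to the symbol in one of its positions, zero or more times. A *path* is a route with no repeated predicate. A symbol *reaches* the ends of the routes that start at it. A rule *leads to* $C$ if one of its body symbols reaches $C$.

A *choice predicate* has at least two rules. In a productive skeleton every cycle contains one. A symbol is *live* if it reaches $*$ or a choice predicate. A predicate that is not live derives exactly one word in each instance of a productive skeleton. A rule is *split* if it has at least two live positions. The *excess* of a set of rules is the number of rules minus the number of distinct heads.

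To *keep* certain rules and positions means to delete everything else and then apply (M3) as long as possible. A rule kept without positions is *emptied*. Suppose the kept part is reachable from one predicate, has excess $O(d)$, and has altogether $O(d)$ positions besides the first of each rule. Then the resulting minor has size $O(d)$.

### 2.2 Rows, Towers and Selectors

**Definition 2.3** A *row of order $d$* is given by an ordered tree with $d$ leaves in which every internal node other than the root has at least two children. Each internal node is a separate predicate, with one rule listing its children.

A *tower of height $h$* has the rules $A_i\to A_{i-1}A_{i-1}$ for $1\le i\le h$, and possibly $A_{h+1}\to A_h$. Its root is the top predicate, and its leaf is $A_0$.

Rows and towers come in three kinds.

- *Free*: every leaf is $*$.
- *Finite*: every leaf is an additional predicate with two empty rules. Leaves may share this predicate.
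- *Recursive*: every leaf is the root predicate, which has an additional empty rule.

In a row, arbitrary words can be placed before, between and after the leaves. A row has rows of the same kind and every smaller order as minors. The same holds for towers and heights.

**Definition 2.4** A *selector of order $d$* is a skeleton without $*$ that has a predicate $S$ and distinct rules $\rho_1,\dots,\rho_d$ with the following property. For each $I\subseteq\{1,\dots,d\}$ there is a derivation tree from $S$ in which the occurrences of these rules, read in preorder, are exactly the $\rho_i$ with $i\in I$, in increasing order. The selector is *small* if its size is at most $d^2$.

**Definition 2.5** A minor-closed family has *type III* if it contains rows of arbitrarily large order, or small selectors of every sufficiently large order. Otherwise it has *type II* if it contains towers of arbitrarily large height, and *type I* if it does not.

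**Example 2.1** Skeletons of bounded size have type I. Regular patterns, with skeletons $A\to *\cdots*$, generate a family of type III. So do the stars of finite dictionaries, with skeletons $A\to A\mid\cdots\mid A\mid\varepsilon$. The minors of the free towers have type II. Indeed, they have no choice predicate, and every body of length at least two consists of two equal symbols.

### 2.3 Learnability

A learner receives a bound $n$ on the length of examples, a bound $s$ on the size of the target, and an accuracy $\alpha$. We put $N=n+s$. It must succeed under every distribution, and may output any hypothesis that can be evaluated within its time bound.

A *statistical query* (SQ) asks for the probability of an efficiently testable property of a labelled example, up to a specified tolerance. The *cost* of an SQ algorithm is the maximum of its running time and its inverse tolerance. An SQ algorithm yields a PAC algorithm with polynomial overhead [13].

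A learning problem *reduces* to $\mathcal C$ if there is a polynomial-time map $x\mapsto w(x)$ such that each target $f$ has a polynomial-size $L\in\mathcal C$ with $f(x)=1\iff w(x)\in L$ [17]. We use two problems.

- FORMULA: the target is a Boolean formula of a given size on $n$ variables.
- JUNTA: let $n=2^h$. An example consists of $x\in\{0,1\}^n$ and a table $T\subseteq\{0,1\}^h$. The target is a tuple $z_1,\dots,z_h\in\{0,\dots,n-1\}$, and the label is 1 if and only if $(x_{z_1},\dots,x_{z_h})\in T$.

JUNTA includes the hidden-variable problem proposed as hard in [8]. It reduces to FORMULA by writing the label as a DNF in $x$ and $T$.

**Lemma 2.1**

1. (Spira [21]) A formula of size $s$ is equivalent to a complete binary tree of depth $O(\log s)$ with alternating levels of AND and OR and with literals at the leaves.
2. (Pitt and Warmuth [17]) FORMULA reduces to learning deterministic finite automata (DFAs) on binary inputs of a given length.
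3. (Blum et al. [7]) If $D$ targets are pairwise uncorrelated under some distribution, then SQ learning to accuracy $1/4$ has cost $D^{\Omega(1)}$.

## §3 Rows, Towers and Selectors Are Hard to Learn

**Theorem 3.1** Let $\mathcal F$ be minor-closed. If $\mathcal F$ has type III, then FORMULA reduces to $\mathcal C(\mathcal F)$. If $\mathcal F$ contains towers of arbitrarily large height, then JUNTA reduces to $\mathcal C(\mathcal F)$.

If rows or towers are unbounded, then one of the three kinds occurs with every order or height. So the theorem follows from Lemmas 3.2–3.5 below. In this section $n$ is the input length of the problem being reduced.

We may use alphabets of polynomial size, coding the $j$th letter, $j\ge1$, by $01^j0$. In a concatenation of codewords, a codeword occurs only at a codeword boundary. Hence the coding preserves membership in all the languages used below.

### 3.1 Free and Finite Leaves

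Write $P\preceq W$ if $P$ is a subsequence of $W$. The first part of the next lemma uses separator gadgets of the kind found in [1, 4].

**Lemma 3.1** For FORMULA and for JUNTA there are words of polynomial length, $P$ depending only on the target and $W$ computable from the example, such that the label is 1 if and only if $P\preceq W$. For JUNTA we can take $P=P_h$, where $P_0=\$$ and $P_l=P_{l-1}\,(l,z_l)\,P_{l-1}$.

**Proof** Put a formula in the form of Lemma 2.1 (1), and use each literal as a letter. The word of a leaf is its literal. The word of a gate at level $l$ is $P'\#_lP''$, where $P'$ and $P''$ are the words of its children. Let $U_0$ list all literals and let $W_0$ list the true ones. Put $U_l=U_{l-1}\#_lU_{l-1}$ and

$$W_l=\begin{cases}W_{l-1}\#_lW_{l-1}&\text{at an AND level},\\ W_{l-1}\#_lU_{l-1}\#_lW_{l-1}&\text{at an OR level.}\end{cases}$$

Every word of level $l$ is a subsequence of $U_l$. By considering where $\#_l$ is matched, we see inductively that the word of a gate is a subsequence of $W_l$ exactly when the gate is true. The length of $W_l$ is $O((l+1)2^ln)$.

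For JUNTA, let $E_l^\beta$ list the letters $(l,v)$ with $x_v=\beta$. Put $U_0=\$$ and $U_l=U_{l-1}E_l^0E_l^1U_{l-1}$, so that $P_l\preceq U_l$. We define $W(g)$ for $g:\{0,1\}^l\to\{0,1\}$. If $l=0$, it is $\$$ when $g=1$ and $\varepsilon$ when $g=0$. Otherwise

$$W(g)=W(g_0)\,E_l^0\,U_{l-1}\,E_l^1\,W(g_1),$$

where $g_\beta$ fixes the last argument to $\beta$. The letter $(l,z_l)$ occurs exactly once in $W(g)$, and $U_{l-1}$ lies on one side of it. Therefore $P_l\preceq W(g)$ if and only if $P_{l-1}\preceq W(g_\beta)$ for $\beta=x_{z_l}$. Take $g$ to be the indicator of $T$. ■

**Lemma 3.2** FORMULA reduces to free rows and to finite rows. JUNTA reduces to free towers and to finite towers.

**Proof** Let $P=p_1\cdots p_e$. A free row defines $\Sigma^*p_1\Sigma^*\cdots p_e\Sigma^*$. For JUNTA, a free tower of height $h+1$ defines this language, using only its middle slots. This settles the free kind.

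For the finite kind, let every leaf derive $\{\varepsilon,ab\}$. Number the letters of $P$ and $W$ by positive integers. Let $\mu$ be a power of two, of polynomial size, that exceeds these numbers and the length of $W$. The words $\langle j\rangle=a(ab)^jb$, $j\ge0$, form a prefix code. Put

$$Z=\{\varepsilon,ab\}^\mu,\qquad \mathit{Gap}=(Z\,a\,Z\,b)^\mu .$$

Then $ZaZb=\{\langle0\rangle^i\langle j\rangle: i,j\le\mu\}$, and $\mathit{Gap}$ is generated by a tower of height $2\log_2\mu+1$ with $2\mu^2$ leaves. Hence

$$\mathit{Gap}\,\langle p_1\rangle\,\mathit{Gap}\cdots\langle p_e\rangle\,\mathit{Gap}$$

is defined by a finite row of polynomial order. For JUNTA it is also defined by a finite tower of height $O(\log n)$.

Map $W=w_1\cdots w_f$ to $\langle0\rangle^\mu\langle w_1\rangle\langle0\rangle^\mu\cdots\langle w_f\rangle\langle0\rangle^\mu$. If this word is in the language, unique decoding gives $P\preceq W$. Conversely, fix an embedding of $P$ and consider a factor before, between or after the matched codewords. Cutting after each nonzero codeword divides it into at most $\mu$ members of $ZaZb$. It has at least $\mu$ codewords, so further cuts give exactly $\mu$ members. Thus it belongs to $\mathit{Gap}$. ■

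### 3.2 Recursive Leaves

Let $w=(ab)^m$, with its *blocks* $ab$ numbered $0,\dots,m-1$. Given sets $J$ and $Q$ of block numbers, place a leaf before each block in $J$ and a leaf inside each block in $Q$. Let $L(J,Q)$ be the least language that contains $\varepsilon$ and every word obtained from $w$ by inserting words of $L(J,Q)$ at the leaves. A recursive row of order $|J|+|Q|$ defines it.

In a derivation, call a copy of $w$ *exposed* if it is the outermost copy or is inserted before a block of an exposed copy. All derived words are balanced when $a,b$ are read as brackets. So the blocks of the exposed copies, with their contents, are precisely the top-level bracketed factors of the derived word.

Our examples will be products of *plain* factors $ab$ and *marked* factors $awb$. Such a word is in $L(J,Q)$ if and only if its factors can be assigned to the blocks of nested exposed copies so that every marked factor gets a block number in $Q$.

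**Lemma 3.3** FORMULA reduces to recursive rows.

**Proof** By Lemma 2.1 (2) it suffices to reduce from DFAs. Form a layered graph with a source in layer 0 and nodes $(i,\sigma,c)$ in layer $i$, for $1\le i\le n$, states $\sigma$ and bits $c$. Join $(i,\sigma,c)$ to $(i+1,\delta(\sigma,c'),c')$, treating the source as the initial state. Omit the arcs into rejecting states of layer $n$. On input $x$, call the source and the nodes $(i,\sigma,x_i)$ *available*. The DFA accepts exactly when a path of available nodes leads from the source to layer $n$.

Number the nodes $0,\dots,V-1$, with the source first, and put $f(v)=2Vv^2+v$. For $u\ne v$, the difference $f(v)-f(u)$ determines $v-u$ by its residue modulo $2V$, and hence determines $(u,v)$. Let

$$F=\max f,\quad E=2F+2,\quad D=E+F,\quad \ell=nE+D-1,\quad m=\ell+1 .$$

Give a node $v$ of layer $i$ the *location* $iE+f(v)$. Let $\Lambda\subseteq[1,D]$ be the set of differences of locations along arcs. Since $E>2F$, the location of $v$ minus that of $u$ lies in $\Lambda$ if and only if $u\to v$ is an arc. Put

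$$J=\{m-\lambda:\lambda\in\Lambda\},\qquad Q=\{m-D,\dots,m-2\}.$$

The example has $(n+1)m$ factors, numbered from the right starting at 0. Mark all the factors in $[0,\ell]$ except those at locations of available nodes. In particular, factor $\ell$ is marked.

Suppose an accepting path has successive differences $\lambda_1,\dots,\lambda_n$. Nest $n+1$ copies of $w$, inserting the next copy before block $m-\lambda_i$ of the $i$th. The copies end at the locations of the path, which are plain. Every marked factor lies between 1 and $D-1$ blocks before the end of its copy. Thus the example is in $L(J,Q)$.

Conversely, take a derivation. The outermost copy ends at the location of the source. Suppose an exposed copy ends at the location $p$ of an available node in a layer below $n$. If it had no exposed copy inserted in it, it would cover factor $\ell$ at distance $\ell-p\ge D$ from its end, which is impossible. So its last inserted exposed copy ends at $p+\lambda\le\ell$ for some $\lambda\in\Lambda$. The last block of a copy is not in $Q$, so $p+\lambda$ is the location of an available node. This node is joined to the previous one by an arc. Repeating the argument reaches layer $n$. ■

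**Lemma 3.4** JUNTA reduces to recursive towers.

**Proof** Let $M=n^2+1$ and $K=8M$. Let $C$ be the set of subset sums of

$$1,2,4,\dots,n^2/2,\quad M,\ 2M,\quad 2K+z_1,\ 4K+z_2,\ \dots,\ 2^hK+z_h .$$

Each of these generators exceeds the sum of its predecessors. Those up to $2M$ generate

$$C_0=\{y\in[0,4M): y\not\equiv-1\pmod M\}.$$

Every member of $C$ lies in $\sum_{i\in I}2^iK+[0,5M)$, where $I$ is the set of the $z_i$ that it uses. Put $g=2^{h+1}K>\max C$, $m=2g$ and $J=Q=g+C$.

A recursive tower of height $3h+3$ defines $L(J,Q)$. Its lowest rule is $A_1\to A_0aA_0b$. Each further level corresponds to a generator, and pads its middle slot with blocks so that its second half starts that many blocks after its first. The outer slots of the root supply the remaining blocks.

Identify $\sigma\in\{0,1\}^h$ with an integer in $[0,n)$, and put

$$R_0=\{\sigma n:\sigma\in T\},\qquad R_i=\{\sigma n+v:\sigma\in\{0,1\}^h,\ 0\le v<n,\ x_v=\sigma_i\}\quad(1\le i\le h).$$

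Let $\beta_0=z_0=0$ and $\beta_i=2^iK$ for $i\ge1$. Let $X$ consist of the numbers $\beta_i+y$ with $0\le i\le h$, $y\in[2M,3M)$ and $(y+1)\bmod M\notin R_i$. The example has $2m$ factors, numbered from the left, and those in $m+X$ are marked.

A derivation must have exactly two exposed copies. The inner one starts at $g+j$ for some $j\in C$, and it covers all the marks. Hence the example is accepted if and only if $X-j\subseteq C$ for some $j\in C$.

Suppose $j$ has this property. Since $n^2\notin R_0$, the set $X$ has a member below $3M$, so $j<3M$. By its magnitude, $\beta_i+y-j$ can then lie in $C$ only if $y-j-z_i\in C_0$. This requires $y+1\not\equiv j+z_i\pmod M$. It follows that $(j+z_i)\bmod M\in R_i$ for every $i$. For $i=0$ this gives $j\equiv\sigma n$ with $\sigma\in T$. For $i\ge1$ it gives $x_{z_i}=\sigma_i$. So the label is 1.

Conversely, suppose $\sigma=(x_{z_1},\dots,x_{z_h})\in T$, and take $j=\sigma n\in C_0$. For each member $\beta_i+y$ of $X$, the number $y-j-z_i$ lies in $(M,3M)$ and is not congruent to $-1$. Hence $X-j\subseteq C$. ■

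### 3.3 Selectors

**Lemma 3.5** FORMULA reduces to any family that contains small selectors of every sufficiently large order.

**Proof** Take a DFA with states $0,\dots,q-1$ and initial state 0. Form a list consisting of

- the word $¢$;
- $n$ repetitions of the list of all words $\#^{q-\sigma}c\,\#^{\delta(\sigma,c)}$, for states $\sigma$ and bits $c$;
- the words $\#^{q-\sigma}\$$ for accepting states $\sigma$.

Put the $i$th word in the first slot of $\rho_i$, and $\varepsilon$ in all other slots. Map $x$ to $¢\,\#^qx_1\#^q\cdots x_n\#^q\$$. An accepting run selects a sublist whose product is this word, and the selector derives that product. Conversely, every derived word is a product of listed words. Any such factorization of the example describes an accepting run. ■

## §4 Skeletons without Large Rows or Selectors

Let $\mathcal F$ be minor-closed and not of type III. Then there are arbitrarily large $d$ for which $\mathcal F$ contains neither a row of order $d$ nor a small selector of order $d$. Every selector constructed below has size $O(d)$, with an absolute constant. Fix such a $d$ large enough that these selectors are small. *Bounded* means bounded by a function of $d$.

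Let $G\in\mathcal F$ be productive. The aim of this section is the following.

**Theorem 4.1** For each predicate $S$ of $G$ there are $|G|^{O(1)}$ productive subsets $H\subseteq G$, each of bounded excess and reachable from $S$, such that every derivation tree from $S$ uses only the rules of one of them.

**Lemma 4.1** Consider an out-tree of distinct predicates, with one chosen rule at each, whose arcs are positions of the chosen rules. Fewer than $3d$ of the other positions of these rules have a route to $*$ or to a choice predicate that avoids the tree, except for possibly ending at its root. In particular, every rule has fewer than $3d$ live positions.

**Proof** The possible ends are $*$, choice predicates outside the tree, and the root if it is a choice predicate. Shortest routes to these ends can be chosen to form an in-forest. Among $3d$ positions, $d$ lead to ends of the same kind. Keep these positions, the tree arcs above them, and their routes. Keep also two emptied rules at each end of the second kind, or one extra emptied rule at the root for the third kind. The result is a row of order $d$.

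For the last claim, take a tree with one rule. A shortest route from a live position cannot pass through the head before its end, since this would give a cycle without a choice predicate. ■

Call a predicate *rich* if the rules of the predicates it reaches have excess at least $2d+4$. Rich predicates are live, and every predicate that reaches a rich one is rich.

**Lemma 4.2** Let $Y$ be a set of predicates containing a rich one, with at most one rule *reserved* at each member. There is an out-forest with root set $Y$, and a division of the rules of its predicates into *busy* and *spare* rules, such that

1. reserved rules and rules used by the forest are busy;
2. every predicate of the forest has a busy rule;
3. at least $d+2$ rules are spare.

**Proof** Take an out-forest spanning the predicates reachable from $Y$. Repeatedly remove non-root leaves that are not choice predicates. Let $\lambda$ non-root leaves remain. Declare busy the rules required by (1), and one rule at each predicate that still has none.

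The busy rules have excess at most $\lambda$, so at least $2d+4-\lambda$ rules are spare. Each non-root leaf has a spare rule, so at least $\lambda$ rules are spare. The larger of these numbers is at least $d+2$. ■

To *attach* $d$ spare rules means to keep them emptied, together with the forest arcs leading to their heads. At any kept predicate that has no kept busy rule, we also keep one busy rule, emptied. When $Y=\{M\}$ and nothing is reserved, $M$ can then derive a tree with no spare rule, or a tree with exactly one prescribed spare rule. Therefore $d$ disjoint copies of $M$ in a derivation give a selector.

**Lemma 4.3** Suppose a rule $\rho$ with head $R$ has $B$ and $B'$ in two different positions. If $B$ reaches $R$, then $B'$ is not rich.

**Proof** Assume that $B'$ is rich.

First suppose that $B'$ does not reach $R$. Keep a cycle through $\rho$ and $B$, the position of $B'$, and an emptied second rule at some choice predicate of the cycle. Nothing reachable from $B'$ lies on the cycle. Attach $d$ spare rules with $Y=\{B'\}$. Running $d$ times around the cycle produces $d$ copies of $B'$, so we have a selector.

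Now suppose that $B'$ reaches $R$. Choose paths from $B$ and $B'$ to $R$ within one in-tree. Let $Y$ be the set of their predicates. Reserve $\rho$ and the rules of the paths, and keep the two resulting cycles. On each cycle choose a predicate with a rule that is not reserved, and call that rule an *exit*. Attach $d$ spare rules other than the exits. Keep the exits too, with only those positions that the attachment needs.

This minor is productive even without the $d$ attached rules. Indeed, the predicates outside $Y$ are productive, and hence so are the heads of the exits. If $R$ is not such a head, the two paths show that $B$ and $B'$ are productive. So $R$ is productive, and then so is all of $Y$.

Every kept predicate is reachable from $R$ without the attached rules. Hence $R$ can derive a tree containing no attached rule, or exactly one prescribed attached rule. Using both cycles, $R$ derives $d$ disjoint copies of itself. Again we have a selector. ■

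**Lemma 4.4** A path ending in a rich predicate uses fewer than $3d(d+1)$ split rules.

**Proof** Otherwise take $d+1$ consecutive groups of $3d$ split rules. In each of these rules choose a live *side position* different from the one used by the path.

Apply Lemma 4.1 to the subpath spanned by the heads of group $j$. It shows that the side symbol of some rule $\rho_j$ in the group reaches this subpath. Let $N_j$ be the head of $\rho_j$. Both the side symbol and the next predicate on the path are rich. By Lemma 4.3, neither reaches $N_j$.

For $j\le d$, follow a path from the side symbol of $\rho_j$ towards $N_{j+1}$ until it meets the main path. This detour returns after $N_j$ and no later than $N_{j+1}$. The detours are disjoint outside the main path, since the predicates of the $j$th reach $N_{j+1}$ and those of later ones do not.

Let $M$ follow $N_{d+1}$ on the path. Keep the path from $N_1$ to $M$ and the $d$ detours. Then $N_1$ derives $2^d$ copies of $M$. All kept predicates other than $M$ reach $N_{d+1}$, so none of them is reachable from $M$. Attaching $d$ spare rules with $Y=\{M\}$ gives a selector. ■

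**Lemma 4.5** Let $\sigma_1,\dots,\sigma_l$ be distinct rules with rich heads $A_1,\dots,A_l$. Suppose that for each $i<l$, both $\sigma_i$ and another rule of $A_i$ lead to $A_{i+1}$. Then $l$ is bounded.

**Proof** We consider strongly connected components under reachability.

*Claim 1. Boundedly many of the $\sigma_i$ have their heads in any one component $K$.*

Call a rule *internal* if its head and one of its body symbols lie in $K$. By Lemma 4.3 it has only one such position. So the internal rules are the arcs of a strongly connected digraph.

Let $P$ be a path in this digraph, and suppose that more than $2d$ arcs outside $P$ start on $P$. For each vertex outside $P$, consider the earliest vertex of $P$ that it can reach without passing through $P$, and keep only the first arc of a shortest such route. After contraction, each of the extra arcs joins two vertices of $P$. Call it *backward* if it ends at or before its start, and *forward* otherwise.

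Suppose there are $d+1$ backward arcs. Order them by their starts, empty the last, and cut $P$ at its start. While walking along $P$, we can take or skip each of the other $d$ arcs in order. This is a selector.

Otherwise there are at most $d$ backward arcs and at least $d+1$ forward arcs. Since $K$ is strongly connected, every proper final segment of $P$ is left by some route, and therefore by a backward arc. Thus $P$ with the backward arcs is strongly connected. Keep these, together with $d+1$ forward arcs of which one is emptied. The other $d$ can be used in any order, so this too is a selector.

Hence at most $2d$ extra arcs start on any path. Applying this to the branches of a spanning out-tree of $K$ bounds the out-degrees, and also the number of vertices of out-degree at least two. The indices $i$ with $A_i\in K$ are consecutive. For all but the last of them, $\sigma_i$ is an arc leaving such a vertex. This proves Claim 1.

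*Claim 2. The $A_i$ lie in at most $2d$ components.*

Otherwise let $K_1,\dots,K_{2d+1}$ be the first of these components, and take a path $P$ through all of them. For each odd $j<2d$ we find a detour that starts in $K_j$.

If $K_j$ has an internal rule, consider the last predicate of $P$ in $K_j$. Its rule on $P$ has a rich symbol outside $K_j$, so by Lemma 4.3 that rule is not internal. Take an internal rule of this predicate and follow a route inside $K_j$ until it meets $P$.

If $K_j$ has no internal rule, it consists of one predicate $A_i$, which has two rules leading to $K_{j+1}$. Take one that is not on $P$, and follow a route towards a predicate of $P$ in $K_{j+1}$ until it meets $P$.

All predicates of the $j$th detour are reachable from $K_j$ and reach $K_{j+1}$. So the $d$ detours are disjoint, and none of them skips the start of the next. Keep them, the path $P$, and an emptied rule at the end of $P$. The first rules of the detours witness a selector. This proves Claim 2 and the lemma. ■

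**Proof of Theorem 4.1** If $S$ is not rich, take all the rules reachable from it. Otherwise consider a derivation tree from $S$. Its nodes with rich heads form a subtree containing the root. Let $H_0$ be the set of rules at these nodes, and let $\beta$ be a maximal branch of the subtree.

By Lemma 4.3, a step of $\beta$ through a rule with two rich positions lies on no cycle. It therefore survives when cycles are removed from $\beta$. By Lemma 4.4 there are boundedly many such steps. Together with Lemma 4.1, this shows that the subtree has boundedly many branches.

We describe the rules of $\beta$ by a bounded amount of information. Start a list with its rules that have two rich positions and with its last rule. Let the head of the last rule be the current *target*. Now scan $\beta$ upwards. At a node with rule $\sigma$, do nothing if $\sigma$ is already listed or is the only rule of its head that leads to the target. Otherwise list $\sigma$ and make its head the target. By Lemma 4.5, the final list is bounded.

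Consider a maximal stretch of nodes whose rules were still unlisted just after they were scanned. Its target $C$ is constant and is the head of a listed rule. Its first predicate is $S$ or a rich symbol of a listed rule. Each of its rules is the only rule of its head that leads to $C$, and has exactly one rich position. Thus the first predicate and the target determine the stretch up to its length.

Merge the stretches that have the same first predicate and target. Call the resulting sequence of distinct rules a *run*. A run is specified by two predicates and a number at most $|G|$. Apart from its last rule it is a path, so it has boundedly many split rules by Lemma 4.4.

Over all branches, $H_0$ consists of boundedly many listed rules and boundedly many runs. So there are $|G|^{O(1)}$ possibilities for $H_0$.

Next we bound its excess. A run has at most one rule for each head. Suppose that two predicates $A,A'$ occur as heads in each of two runs, with $A$ earlier in the first run. The rule of $A$ in the first run leads to $A'$, and hence to the target of the second run. It must therefore be the rule of $A$ in the second run as well. So two runs disagree on at most one head, and $H_0$ has bounded excess.

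Finally, form $H$ by adding to $H_0$ all the rules reachable from the non-rich predicates in its bodies. The live ones among these predicates occur in listed rules or in split rules of runs. They are therefore bounded in number, and each contributes excess less than $2d+4$. The others contribute none. The set $H$ is determined by $H_0$, is productive, and contains all the rules of the derivation. ■

## §5 Learnable Classes of EFSs

We retain $\mathcal F$ and $d$ from Section 4. Let $H$ be one of the sets in Theorem 4.1. From now on, *choice*, *live* and *split* refer to $H$, which is itself a productive member of $\mathcal F$.

Let $\rho$ be a rule of $S$ or of a choice predicate. There are boundedly many such rules. Define a digraph $D_\rho$ with source $\rho$ by following live positions, stopping at $*$ and at choice predicates. These stopping points are the *sinks*, and are regarded as distinct from the source. The *inner vertices* are live predicates with one rule. The digraph is acyclic because $H$ is productive.

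**Lemma 5.1**

1. The arcs of $D_\rho$ are covered by fewer than $3d$ paths.
2. Suppose a path from $X$ to $X'$ in $D_\rho$ has $3dh$ split vertices other than $X'$. Then there are at least $2^h$ paths from $X$ to $X'$, and $H$ has a tower of height $h$ as a minor.

**Proof** Order the arcs by reachability. Given an antichain, take an out-tree from the source to the starts of its arcs. The routes from their ends to the sinks avoid this tree, except that a sink may be the head of $\rho$. By Lemma 4.1, the antichain has fewer than $3d$ arcs. Dilworth's theorem gives (1).

For (2), divide the split vertices into $h$ consecutive groups of $3d$, and choose a side arc at each. The side arcs of a group do not form an antichain. So one of them starts a detour that returns to the path no later than the last vertex of the group. By acyclicity, the $h$ detours are disjoint outside the path. They give $2^h$ paths.

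Extend the path to the source and to a sink, and keep it with the detours. Add emptied rules at the sink as in Lemma 4.1. The result is a free, finite or recursive tower of height $h$. ■

**Lemma 5.2** Let $L\in\mathcal C(\mathcal F)$ have size at most $s$, and let $n\ge2$. On words of length at most $n$, $L$ agrees with a union of $s^{O(1)}$ languages, each defined by a context-free EFS with at most $m$ clauses and boundedly many variables per clause. Here $m=O(1)$ for type I and $m=O(\log n)$ for type II.

**Proof** By Theorem 4.1 it suffices to treat an instance of one set $H$. Substituting away the predicates that are not live, and the inner vertices that are not split, leaves fewer than $3d$ symbols in each body. What remains are the boundedly many rules $\rho$ and the split inner vertices.

For type I, the heights of towers are bounded. Lemma 5.1 then bounds the number of split inner vertices, and we are done.

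For type II we first modify the instance. Put $h=\lceil\log_2(n+1)\rceil$. Call an inner vertex *null* if it derives $\varepsilon$. Below a null vertex all inner vertices are null, all constants are empty, and all sinks derive $\varepsilon$.

Suppose a path of $D_\rho$ has more than $3dh$ non-null split inner vertices. By Lemma 5.1 (2), every use of $\rho$ produces more than $n$ disjoint copies of a non-null vertex. So we may delete $\rho$.

For a null vertex $X$, let $T(X)$ be the set of sinks below it. Call $X$ *saturated* if there are more than $n$ paths from $X$ to some null $X'$ with $T(X')=T(X)$. Replace the rule of each saturated $X$ by $X\to Y_{T(X)}$, where

$$Y_T\to\varepsilon,\qquad Y_T\to B\,Y_T\quad(B\in T).$$

There are boundedly many sinks, so boundedly many rules are added.

The replacement loses no word, since $X$ derives only products of words of its sinks. It adds no word of length at most $n$ either. To see this, use induction on the new derivation. A word of length at most $n$ derived through $Y_{T(X)}$ is a product of at most $n$ nonempty words of sinks in $T(X)$. In the old instance, each of these factors can be derived from its own copy of $X'$, while everything else derives $\varepsilon$.

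Along a path, $T(X)$ decreases and so changes boundedly often. In each interval where it is constant, all but the last $3dh$ null split vertices are saturated, by Lemma 5.1 (2). By Lemma 5.1 (1), only $O(h)$ split inner vertices are still needed. Now substitute as in the first paragraph. ■

The next lemma is an SQ version of the enumeration in [16]. It finds the constants by the level-wise search familiar from data mining [3].

**Lemma 5.3** Fix $k,t,r$. Suppose the target agrees, on words of length at most $n$, with a union of $u$ languages of hereditary EFSs. Suppose each of these has at most $m$ clauses, $k$ variable occurrences per head, $t$ atoms per body, and arity $r$. Then it is SQ-learnable at cost $(umn/\alpha)^{O(m)}$.

**Proof** By heredity, all arguments in a proof of $p(w)$ are subwords of $w$. So membership is decidable in polynomial time by bottom-up evaluation. Moreover, every constant word in the head of a clause used in the proof is a subword of $w$.

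Put $\eta=\alpha/(2um(k+r))$. Starting from $\varepsilon$, extend retained words one letter at a time. For each extension, estimate within $\eta/4$ the probability that it is a subword of a random example, and retain it if the estimate is at least $3\eta/4$. Every word of probability at least $\eta$ is retained. At most $2(n+1)^2/\eta$ words are retained in all.

Enumerate the hereditary EFSs that satisfy the given bounds and whose maximal constant words in heads are retained. Body patterns are subwords of head patterns, so there are $M=(umn/\alpha)^{O(m)}$ candidates. For each, estimate within $\alpha/(4M)$ the probability of accepting a negative example. Output the union of the candidates whose estimate is at most $\alpha/(4M)$.

The false positives have probability at most $\alpha/2$. Now delete from the $u$ target systems every clause whose head has a maximal constant word that was not retained. A head has at most $k+r$ such words, so this loses probability at most $\alpha/2$. The resulting systems are candidates without false positives, and are included in the output. ■

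**Theorem 5.1** Let $\mathcal F$ be a minor-closed family of skeletons of context-free EFSs.

1. If $\mathcal F$ has type I, then $\mathcal C(\mathcal F)$ is SQ-learnable and PAC-learnable in polynomial time. On words of length at most $n$, each target is a union of $s^{O(1)}$ systems with skeletons of bounded size.
2. If $\mathcal F$ has type II, then $\mathcal C(\mathcal F)$ is SQ-learnable and PAC-learnable in time $(N/\alpha)^{O(\log N)}$. JUNTA reduces to it, and every SQ algorithm for $\alpha=1/4$ has cost $N^{\Omega(\log N)}$.
3. If $\mathcal F$ has type III, then FORMULA reduces to $\mathcal C(\mathcal F)$, and every SQ algorithm for $\alpha=1/4$ has cost $2^{N^{\Omega(1)}}$.

The implied constants depend only on $\mathcal F$ and $\Sigma$.

**Proof** The upper bounds follow from Lemmas 5.2 and 5.3, and the reductions are Theorem 3.1.

For the lower bounds, consider problems on $\nu$ variables with $x$ uniform. Fixing $T$ to be parity, JUNTA contains $\binom{\nu}{\log_2\nu}=\nu^{\Omega(\log\nu)}$ pairwise uncorrelated targets. Formulas of size $O(\nu^2)$ include all the nonconstant parities. The reductions preserve correlations and have $N=\nu^{O(1)}$. Apply Lemma 2.1 (3). ■

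For PAC lower bounds we use decryption functions as targets, following [14, 15]. In Regev's public-key cryptosystem [18], the secret key is $z\in\mathbb Z_q^\kappa$, with $q=\kappa^{O(1)}$. We take the noise small enough that, for all but a negligible fraction of key pairs, every encryption $(a,b)$ of a bit $\beta$ has $b-\langle a,z\rangle$ within $q/8$ of $\beta q/2$ modulo $q$. The security of the system follows from the hardness of learning with errors, with polynomial modulus and inverse polynomial noise rate.

**Corollary 5.1** Assume that for some $\gamma>0$ this cryptosystem cannot be broken in time $2^{\kappa^{1/2+\gamma}}$. Then, for minor-closed $\mathcal F$, the class $\mathcal C(\mathcal F)$ is polynomial-time PAC-learnable if and only if $\mathcal F$ has type I.

**Proof** In types II and III, a polynomial-time learner gives one for JUNTA. Divide the key into $p=\lceil\sqrt\kappa\,\rceil$ parts of at most $p$ coordinates each. Let $l=\lceil\log_2(16p)\rceil$. Given a ciphertext $(a,b)$, list the first $l$ binary digits of $(\langle a_i,v\rangle\bmod q)/q$ for every part $i$ and every possible value $v$ of that part of the key. This list $x$ has length $2^{O(\sqrt\kappa\log\kappa)}$.

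The $pl$ digits belonging to the true key determine $\langle a,z\rangle/q$ modulo 1 to within $1/16$. So they determine the plaintext through a table computed from $b$. After padding, decryption is a JUNTA target with $h=O(\sqrt\kappa\log\kappa)$.

The public key supplies labelled examples. The learner therefore predicts a random encrypted bit with constant advantage in time $2^{O(\sqrt\kappa\log\kappa)}$, contrary to the assumption. ■

**Remark 5.1** Eliminating $\varepsilon$ from a bounded context-free EFS gives a bounded system that is length-bounded and hereditary. Finite unions of such systems are **NC**-learnable [16, Theorem 6.2]. Hence type I classes are **NC**-learnable, with the empty word treated separately. Under the assumption of Corollary 5.1, polynomial-time learnability and **NC**-learnability coincide for minor-closed families.

## §6 Hereditary EFSs with Restricted Dependencies

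Theorem 4.1 concerns only derivation trees. It therefore applies also to EFSs with repeated variables, conjunctions and higher arity.

The *dependency skeleton* of an EFS has, for each clause, a rule listing its head predicate and its body predicates. Fix $t\ge1$, $k\ge\max(2,t)$ and $r\ge1$. Let $\mathcal F$ be a minor-closed family of skeletons without $*$ whose bodies have length at most $t$. Let $\mathcal H(\mathcal F)$ be the class defined by hereditary EFSs with dependency skeleton in $\mathcal F$, at most $k$ variable occurrences per head, and arity at most $r$. Empty substitutions are still allowed.

**Theorem 6.1** Either FORMULA reduces to $\mathcal H(\mathcal F)$, or there is a constant $m$ such that every target is a union of polynomially many of its subsystems with at most $m$ clauses each. In the second case $\mathcal H(\mathcal F)$ is polynomial-time learnable.

**Proof** Suppose $\mathcal F$ has arbitrarily long paths. Then it permits the systems consisting of clauses $p_i(x\,c_i\,y)\leftarrow p_{i+1}(y)$ for $1\le i\le e$ and the clause $p_{e+1}(x)$. These test for the subsequence $c_1\cdots c_e$, so Lemma 3.1 applies. If $\mathcal F$ has small selectors of every sufficiently large order, Lemma 3.5 applies, because $k\ge t$.

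Otherwise paths and bodies are bounded, so the orders of rows are bounded and $\mathcal F$ is not of type III. Each set $H$ in Theorem 4.1 has bounded excess, bounded bodies and bounded paths, and hence bounded size. Every proof uses only the clauses of one such set. Lemma 5.3 gives the algorithm. ■

## §7 Conclusion

We classified the minor-closed families of context-free EFS skeletons by the cost of learning their instances. For statistical queries the cost is polynomial, $N^{\Theta(\log N)}$, or at least $2^{N^{\Omega(1)}}$, and the polynomial case consists of unions of bounded systems. Under the stated assumption on Regev's cryptosystem, the same boundary holds for polynomial-time PAC-learning.

Three directions remain open. For clauses with repeated variables or higher arity, Theorem 6.1 restricts only the dependencies, and we have no classification that also fixes the arrangement of the variables. Our lower bounds do not cover membership queries. Finally, minor-closure supplies hard instances of polynomial size, and families without this property may have other rates of growth.
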